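\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Existence and nonexistence of optimal controls for partially observed stochastic linear quadratic problems}
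\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This article concerns the partially observed linear quadratic problem with control-dependent state noise, whose near optimal controls were studied by Sun, Wen, Xiong and Xu. We ask when the infimum is attained. If the noise coefficient and the control weight are continuous in time, it is attained, in every dimension, by a wide-sense control together with a measure that injects pure noise. This pair satisfies a maximum principle with no truncation of the energy. If the sensor is isotropic and the noise coefficient obeys an explicit smallness condition, there is a unique optimal control adapted to the observations, and it is a locally Lipschitz feedback of the Kalman filter. For scalar systems whose control gain stays away from zero, a wide-sense optimal control exists without any smallness, provided that the noise coefficient and the control weight are H\"older continuous of order $1/2$. This exponent is sharp. Finally, a smooth scalar example has no optimal control, with or without a large bound on the energy. Hence the existence theorem used by those authors needs further hypotheses.

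\medskip
\noindent{\bf Keywords:} partial observation, linear quadratic control, control-dependent noise, existence, maximum principle.

\section{Introduction}

The stochastic linear quadratic (LQ) problem is well understood when the state is observed. With nonnegative state weights and a uniformly positive control weight, it has a unique optimal control, given by a Riccati equation, even if the control enters the diffusion (see Yong and Zhou \cite[Chapter 6]{YZ}). When the state is seen only through a noisy sensor, the control must be adapted to a filtration that itself depends on the control. For additive noise this circular dependence is harmless, as shown by Wonham \cite{Wo} and by Sun and Xiong \cite{SX}. When the control multiplies a hidden noise, it also changes the accuracy of later estimates, and convexity can be lost.

Three lines of work bear on this situation. The first restricts the controller or the model. Moore, Zhou and Lim \cite{MZL} and Gravell {\em et al.} \cite{GGLS} design linear controllers in discrete time, and Chen, Nie and Wu \cite{CNW} let the control multiply an observable noise. The second enlarges the class of controls. Fleming and Pardoux \cite{FP} introduced wide-sense controls, which may use additional randomization. Recent existence and approximation results in this class are due to Pradhan and Y\"uksel \cite{PY} and to Demirci, Pradhan and Y\"uksel \cite{DPY}, for compact control sets, bounded coefficients and uncontrolled diffusion. The third uses the conditionally Gaussian filter of Liptser and Shiryaev \cite[Chapters 11--12]{LS}. For instance, Hebner {\em et al.} \cite{HCFS} reduce a model with controlled noise to its conditional mean and variance and derive a formal Bellman equation.

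The work closest to ours is that of Sun, Wen, Xiong and Xu \cite{SWXX}, whose model we adopt. Their main theorem produces $\epsilon$-optimal controls as minimizers under the constraint $\int_0^T|u|^2dt\le K_c^2$, with $K_c$ depending on $\epsilon$, and gives necessary conditions for these minimizers. They leave open whether an exactly optimal control exists.

In this paper we treat the case $\epsilon=0$, with no constraint on the energy. Below, $B$ and $C$ are the coefficients of the control in the drift and the diffusion, $H$ is the sensor matrix and $R$ is the control weight. Firstly, for continuous $C$ and $R$, the infimum is attained by a wide-sense control together with a matrix-valued measure that injects noise without drift. We prove a stochastic maximum principle (SMP) for such pairs (Theorems \ref{t:exist} and \ref{t:smp}). Secondly, if $H^\top H$ is a multiple of the identity and $C^\top C$ is small relative to $R$, the original problem has a unique optimal control. It belongs to the class used in \cite{SWXX} and is a feedback of the filter (Theorem \ref{t:feed}). The smallness condition is explicit and does not involve $B$, the size of $H$, or the initial state. Thirdly, for scalar systems with $|B|$ bounded below, an optimal wide-sense control exists whenever $C$ and $R$ are $\frac12$-H\"older (Theorem \ref{t:scalar}).

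Lastly, the question left open in \cite{SWXX} has a negative answer in general (Theorem \ref{t:non}). Existence can fail for every H\"older exponent below $\frac12$, and it can fail for smooth data if $B$ may vanish. In the smooth example the constrained problem has no minimizer for any large $K_c$. Thus \cite[Theorem 4.2]{SWXX}, which supplies the controls in the main theorem of that paper, does not hold as stated. Proposition \ref{p:value} gives near optimal controls under the original assumptions.

Several of our tools are classical. Besides the conditionally Gaussian filter, we use compactification by relaxed and singular controls \cite{ENJ,HS}, Blackwell's comparison of information \cite{Bl}, reflection coupling \cite{LR}, and the Bures--Wasserstein metric \cite{BJL}. The main new steps are a global Lipschitz bound for the Kalman gain as a function of the control, and bounds on the adjoint variable of the conditional covariance.

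The paper is arranged as follows. Section \ref{s2} states the problem. Section \ref{s3} replaces it by a fully observed problem for the filter. Section \ref{s4} solves the extended problem and derives the SMP. Section \ref{s5} contains the existence and nonexistence theorems for controls without noise injection, and Section \ref{s6} concludes.

\section{Problem formulation}\label{s2}

We write $\Sy^n_+$ for the cone of positive semidefinite $n\times n$ matrices and $\II$ for an identity matrix. The Frobenius product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$, and $\|\cdot\|$ is the operator norm. The letter $K$ denotes a constant that may change from line to line. Filtrations satisfy the usual conditions, and time arguments are often omitted.

Let $(W,\widetilde W)$ be a standard Brownian motion in $\RR\times\RR^d$. The state and the observation satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
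dX_t&=(AX_t+Bu_t)\,dt+Cu_t\,dW_t,& X_0&=x\in\RR^n,\\
dY_t&=HX_t\,dt+d\widetilde W_t,& Y_0&=0,
\end{aligned}\right.
\end{equation}
on $[0,T]$, and the cost of the $\RR^d$-valued control $u$ is
\[
J(u)=\E\Big[\int_0^T\big(\ip{GX}{X}+\ip{Ru}{u}\big)dt+\ip{G_1X_T}{X_T}\Big].
\]
The following assumptions are those of \cite{SWXX} and are always in force.

\medskip\noindent{\bf (A1)} {\em $A,B,C,H$ are deterministic, measurable and bounded.}

\smallskip\noindent{\bf (A2)} {\em $G,R$ are deterministic, measurable, bounded and symmetric, with $G\ge0$ and $R\ge\delta\II$ for some $\delta>0$. Moreover, $G_1\in\Sy^n_+$.}

\begin{definition}
An admissible control consists of a filtered space $(\Omega,\mathcal F,\FF,\PP)$, an $\FF$-Brownian motion $(W,\widetilde W)$, and an $\FF$-progressive process $u$ with $\E\int_0^T|u|^2dt<\infty$ that is also progressive for the filtration $\FF^Y$ of the resulting observation. It is called strong if $\FF$ is generated by $(W,\widetilde W)$.
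\end{definition}

The controls in \cite[Definition 2.1]{SWXX} are the strong ones. We shall see that both classes give the same infimum.

\medskip\noindent{\bf Problem (SLQ).} Find an admissible control that minimizes $J$.

\medskip
Put
\[
a=\int_0^T\|A\|\,dt,\qquad g=\tr G_1+\int_0^T\tr G\,dt .
\]
The transition matrix $\Psi(s,t)$ of $A$ and its inverse have norm at most $e^a$. The next two assumptions are used only where stated.

\medskip\noindent{\bf (A3)} {\em $C$ and $R$ are continuous.}

\smallskip\noindent{\bf (A4)} {\em (i) $H(t)^\top H(t)=h(t)^2\,\II$ for a scalar function $h$. (ii) $R-2ge^{8a}C^\top C\ge\delta'\II$ for some $\delta'>0$.}

\begin{remark}\rm
Condition (A4)(i) is automatic when $n=1$. If $H(t)=h(t)H_0$ with $H_0$ injective, it holds after the change of variable $X\mapsto(H_0^\top H_0)^{1/2}X$. Condition (ii) is then to be checked in the new coordinates.
\end{remark}

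\section{Removing the circular dependence}\label{s3}

In this section we pass to the conditional mean and covariance. We first record the conditionally Gaussian filter in a form that needs no moment assumptions.

\begin{lemma}\label{l:gauss}
Under $\PP_0$, let $\nu$ be a $d$-dimensional Brownian motion for a filtration $\GG=(\cG_t)$. Let $W$ be a Brownian motion and $\xi\sim\cN(0,D_0)$, with $W$, $\xi$ and $\cG_T$ independent. Let $F,v,L$ be $\GG$-progressive with $\int_0^T(|F|+|v|^2+|L|^2)dt<\infty$ a.s. Define
\begin{gather*}
\dot D=FD+DF^\top+vv^\top-DL^\top LD,\qquad
de=Fe\,dt+v\,dW-DL^\top d\nu,\quad e_0=\xi,\\
\rho_t=\exp\Big(\int_0^t\ip{Le}{d\nu}-\frac12\int_0^t|Le|^2ds\Big).
\end{gather*}
Then $d\PP=\rho_Td\PP_0$ is a probability that agrees with $\PP_0$ on $\cG_T$. Under $\PP$, the process $(W,\nu-\int_0^\cdot Le\,ds)$ is a Brownian motion for the filtration generated by $\GG,\xi,W$, and the law of $e_t$ given $\cG_t$ is $\cN(0,D_t)$.
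\end{lemma}

\begin{proof}
By Girsanov's theorem it suffices to show, for bounded continuous $f$, that
\begin{equation}\label{gid}
\E_0[\rho_tf(e_t)\mid\cG_t]=\int f\,d\cN(0,D_t).
\end{equation}
The left side is an integral over $(W,\xi)$ alone.

Suppose first that $F,v,L$ are constants. Then $e$ is Gaussian under $\PP_0$, so $\rho$ is a martingale by Novikov's criterion on short intervals. Let $d\zeta=F\zeta\,dt+v\,dW$ with $\zeta_0=\xi$. Under $\PP$, the process $\zeta-e$ is the Kalman--Bucy filter of $\zeta$ for the observation $\nu+\int L(\zeta-e)ds$, and $\nu$ is its innovation. Hence $\nu$ is still a Brownian motion, and $e_t\sim\cN(0,D_t)$ is independent of $\nu|_{[0,t]}$. This is \eqref{gid}. Applying it on successive intervals gives \eqref{gid} for adapted step processes $F,v,L$.

In general we may assume, after stopping at a $\GG$-stopping time, that $\int_0^T(|F|+|v|^2+|L|^2)dt$ is bounded. On each interval of a dyadic grid, replace the coefficients by their averages over the preceding interval, and by zero on the first interval. We call these {\em delayed averages}. They obey the same bound, and the corresponding $(D_t,e_t,\rho_t)$ converge in probability. For each approximation,
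\[
\E_0[\rho_t\log\rho_t]=\frac12\E\int_0^t|Le|^2ds=\frac12\E_0\int_0^t\tr(LDL^\top)ds\le K .
\]
The densities are therefore uniformly integrable, and \eqref{gid} passes to the limit.
\end{proof}

\begin{definition}
A wide-sense control on $[t,T]$ consists of a probability space with a filtration $\GG$, a $d$-dimensional $\GG$-Brownian motion $\nu$, and a $\GG$-progressive $u$ with $\E\int_t^T|u|^2ds<\infty$. An extended control has, in addition, a random $\Sy^d_+$-valued measure $\Gamma$ on $[t,T]$ such that $s\mapsto\Gamma([t,s])$ is adapted and integrable. Whenever $\Gamma\ne0$ is allowed, (A3) is assumed.
\end{definition}

Set $\Theta(ds)=uu^\top ds+\Gamma(ds)$, and call $\cE=\tr\Theta([t,T])$ the energy. Given $z=(\mu,S)\in\RR^n\times\Sy^n_+$, the state $z_s=(m_s,\Sigma_s)$ solves
\begin{equation}\label{fil}
\left\{\begin{aligned}
dm&=(Am+Bu)\,ds+\Sigma H^\top d\nu,& m_t&=\mu,\\
d\Sigma&=(A\Sigma+\Sigma A^\top-\Sigma H^\top H\Sigma)\,ds+C\,\Theta(ds)\,C^\top,&\Sigma_{t-}&=S.
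\end{aligned}\right.
\end{equation}
The second equation is an ordinary differential equation for $\Sigma-\int C\,\Theta(ds)C^\top$. Its solution stays in $\Sy^n_+$, and stays positive definite if $S>0$. This is classical for absolutely continuous $\Theta$ and follows in general by smoothing $\Theta$. Taking traces gives
\begin{equation}\label{basic}
\sup_s\tr\Sigma_s+\int_t^T|\Sigma H^\top|^2ds\le K(\tr S+\cE),
\end{equation}
so $\E\sup_s|m_s|^2<\infty$. The random cost is
\[
\mathcal C=\int_t^T\ip{G}{mm^\top+\Sigma}ds+\int_{[t,T]}\ip{R}{\Theta(ds)}+\ip{G_1}{m_Tm_T^\top+\Sigma_T}.
\]
Let $\cJ(t,z;u,\Gamma)=\E\,\mathcal C$, with $\Gamma$ omitted when it is zero. Let $V(t,z)$ be the infimum of $\cJ$ over wide-sense controls.

For a given control, $\cJ_s(z)$ denotes the conditional expectation, given $\cG_s$, of the cost of its restriction to $(s,T]$ started from $z$. Here $z=(\mu,S)$ may be $\cG_s$-measurable, with $\E(|\mu|^2+\tr S)<\infty$.

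\begin{proposition}\label{p:sep}
(a) Every admissible control is a wide-sense control, with $\GG=\FF^Y$, $m_t=\E[X_t\mid\cG_t]$ and $d\nu=dY-Hm\,dt$. Moreover, $J(u)=\cJ(0,(x,0);u)$.

(b) Every wide-sense control on $[0,T]$ can be realized in \eqref{sys} on an extension of its probability space, with $dY=Hm\,dt+d\nu$ and with the same cost.
\end{proposition}

\begin{proof}
For (b), adjoin an independent $W$ and apply Lemma \ref{l:gauss} with
\begin{equation}\label{choice}
F=A,\qquad v=Cu,\qquad L=H,\qquad \xi=0 .
\end{equation}
Then $D=\Sigma$, and $X=m+e$ and $\widetilde W=\nu-\int He\,dt$ satisfy \eqref{sys}. The costs agree because $X_t$ has conditional law $\cN(m_t,\Sigma_t)$.

For (a), define $(m,\Sigma)$ by \eqref{fil} with $d\nu=dY-Hm\,dt$. Assume first that the energy is bounded. By time change, $\sup_t|X_t|$ has Gaussian tails. Novikov's criterion on short intervals and Girsanov's theorem then give a probability $\QQ$ under which $(W,Y)$ is a Brownian motion. Since $\Sigma$ is bounded, $\sup_t|m_t|$ has Gaussian tails under $\QQ$. Thus
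\[
d\PP_0=\exp\Big(\int_0^T\ip{Hm}{dY}-\frac12\int_0^T|Hm|^2dt\Big)d\QQ
\]
is a probability. Under $\PP_0$, $\nu$ is an $\FF^Y$-Brownian motion and $W$ is a Brownian motion independent of $Y$. With \eqref{choice} we have $e=X-m$ and $d\PP/d\PP_0=\rho_T$. So $X_t$ has conditional law $\cN(m_t,\Sigma_t)$.

For general $u$, write $u$ as a predictable functional of $Y$, and switch it off at the time $\tau_k$ when its energy reaches $k$. The stopped control is admissible, and the two systems coincide up to $\tau_k$. Hence the conditional law is $\cN(m_t,\Sigma_t)$ on $\{t<\tau_k\}$, and we let $k\to\infty$. It follows that $\nu$ is the innovation process, and therefore an $\FF^Y$-Brownian motion.
\end{proof}

In (b), the density $\rho_T$ is the likelihood of the observations times a $\cG_T$-measurable factor. So $\GG$ may contain extra randomization, but the law of $W$ given $\cG_T$ is still that of Bayes' formula. This is the idea behind the wide-sense controls of \cite{FP}.

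\begin{lemma}\label{l:cont}
Let $(u^k,\Gamma^k)$ and $(u,\Gamma)$ have the same initial state. Suppose that, a.s., $u^k\to u$ weakly in $L^2(t,T)$ and $\Theta^k\to\Theta$, either in total variation or, under (A3), weakly. Then, a.s., $\Sigma^k_s\to\Sigma_s$ boundedly for almost all $s$ and for $s=T$. If the controls share $(\GG,\nu)$ and $\E\sup_k\cE^k<\infty$, then $\mathcal C^k\to\mathcal C$ in $L^1$.
\end{lemma}

\begin{proof}
The functions $\int_{[t,s]}C\,\Theta^k(dr)C^\top$ converge in the stated sense. By \eqref{basic} and Gronwall's lemma, so do the $\Sigma^k$. Under the further hypotheses, \eqref{basic} and dominated convergence give $\E\int|(\Sigma^k-\Sigma)H^\top|^2ds\to0$. Hence $\E\sup_s|m^k_s-m_s|^2\to0$, and each term of the cost converges in $L^1$.
\end{proof}

Next we discretize time. A {\em step control} of level $k$ is a wide-sense control that is constant on each $[t_j,t_{j+1})$, where $t_j=t+j2^{-k}(T-t)$. Let $V^k_{2^k}(\mu,S)=\ip{G_1}{\mu\mu^\top+S}$. For $s\in[t_j,t_{j+1})$, let $U^k(s,z,v)$ be the expectation of the running cost on $[s,t_{j+1}]$ plus $V^k_{j+1}(z_{t_{j+1}})$, when $z_s=z$ and $u\equiv v$. Set
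\[
V^k_j(z)=\min_{v\in\RR^d}U^k(t_j,z,v),\qquad V^k(t,z)=V^k_0(z).
\]
By backward induction these functions are continuous in $(z,v)$, and $0\le V^k_j\le K(|\mu|^2+\tr S)$. The minimum is attained at a Borel function $\varphi^k_j(z)$ with $|\varphi^k_j|^2\le K_k(|\mu|^2+\tr S)$. By discrete dynamic programming, every step control satisfies $\cJ_s(z)\ge U^k(s,z,u_s)$. Equality holds at $z=z_s$ for the {\em sampled feedback} $u_s=\varphi^k_j(z_{t_j})$, $s\in[t_j,t_{j+1})$.

\begin{proposition}\label{p:value}
(a) $V^k\downarrow V$. Every wide-sense or extended control satisfies $\cJ(t,z;u,\Gamma)\ge V(t,z)$ and $\cJ_s(z)\ge V(s,z)$. If it is optimal, then $\cJ_s(z_s)=V(s,z_s)$ a.s.\ for each $s<T$.

(b) The sampled feedbacks define strong admissible controls, whose costs decrease to $V(0,x,0)=\inf J$.

(c) Under the constraint $\int_0^T|u|^2dt\le K_c^2$, the strong, admissible and wide-sense controls again give the same infimum.
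\end{proposition}

\begin{proof}
(a) Removing an atom of $\Gamma$ at $T$ does not increase the cost. After this, we apply Lemma \ref{l:cont} three times.

First, replace $\Gamma$ by $\gamma_s\,ds$, where $\gamma_s=k\,\Gamma([s-1/k,s]\cap[t,T])$. These measures converge weakly to $\Gamma$ and have no greater mass. Second, choose a bounded periodic $r:\RR\to\RR^d$ such that $r$ has mean $0$ and $rr^\top$ has mean $\II$. Replace $(u,\gamma\,ds)$ by the wide-sense control $u^l_s=u_s+\gamma_s^{1/2}r(ls)$. By the Riemann--Lebesgue lemma, $u^l\to u$ weakly and $u^l(u^l)^\top ds\to(uu^\top+\gamma)ds$ weakly, with energies at most $K\cE$. Third, replace a wide-sense control by its delayed averages, which converge in $L^2(t,T)$ and have no greater energy.

The conditional cost of a step control is at least $\inf_kV^k$. By $L^1$ convergence the same holds for every control. This proves the first two assertions. If a control is optimal, compare it with the control that switches to a sampled feedback at time $s$. This gives $\E\cJ_s(z_s)\le\E V^k(s,z_s)\downarrow\E V(s,z_s)$, whence equality.

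(b) Solve \eqref{sys} and \eqref{fil}, with $d\nu=dY-Hm\,dt$, one grid interval at a time. On each interval the control is already known. The solution is therefore adapted to $(W,\widetilde W)$, and $(m,\Sigma)$ is adapted to $Y$. Square integrability follows inductively from $\E(|m|^2+\tr\Sigma)=\E|X|^2$. By Proposition \ref{p:sep}(a) the cost is $V^k(0,x,0)$, and every admissible control costs at least $V(0,x,0)$.

(c) Delayed averages respect the constraint. Repeat the argument with the unspent energy as an additional state variable. The action sets are then compact balls that depend continuously on this variable.
\end{proof}

We have arrived at the following fully observed problem.

\medskip\noindent{\bf Problem (E).} Find an extended control that minimizes $\cJ(0,(x,0);u,\Gamma)$.

\section{Stochastic maximum principle}\label{s4}

In this section we show that Problem (E) is solvable and then derive necessary conditions for its solutions.

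\subsection{Existence of an optimal extended control}

\begin{theorem}\label{t:exist}
Let (A1)--(A3) hold. Then Problem (E) has a solution, and its cost is the infimum in Problem (SLQ).
\end{theorem}

\begin{proof}
Take a minimizing sequence of wide-sense controls. By (A2), $\E\cE^k$ is bounded. So the laws of $(\nu^k,\int_0^\cdot u^kds,\Theta^k)$ are tight, for uniform convergence in the first two components and weak convergence in the third. By Skorokhod's theorem we may assume a.s.\ convergence along a subsequence.

The energies then converge a.s. Hence the limit has the form $(\nu,\int_0^\cdot u\,ds,\Theta)$, with $u^k\to u$ weakly in $L^2(0,T)$. For $w\in\RR^d$ and continuous $f\ge0$, weak lower semicontinuity gives $\int f\ip{w}{u}^2ds\le\int f\ip{\Theta(ds)w}{w}$. Thus $\Gamma=\Theta-uu^\top ds$ is $\Sy^d_+$-valued. Fatou's lemma gives $\E\cE<\infty$.

Let $\GG$ be the filtration generated by the limit. The increments of $\nu$ after $t$ are independent of the three components before $t$, because this holds for each $k$. Thus $\nu$ is a $\GG$-Brownian motion.

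By Lemma \ref{l:cont}, $\Sigma^kH^\top\to\Sigma H^\top$ in $L^2(0,T)$ a.s. Approximating the integrands by delayed averages, we see that $\int\Sigma^kH^\top d\nu^k\to\int\Sigma H^\top d\nu$ uniformly in probability. Hence $\mathcal C^k\to\mathcal C$ in probability, and $\E\,\mathcal C\le V(0,x,0)$ by Fatou's lemma. Proposition \ref{p:value} completes the proof.
\end{proof}

\subsection{SMP for Problem (E)}

Fix a wide-sense or extended control with a deterministic initial state. Let $\Phi(s,r)$ be the transition matrix of $F=A-\Sigma H^\top H$. The next estimate allows us to differentiate the cost although the energy is only integrable.

\begin{lemma}\label{l:phi}
For $t\le r\le s\le T$, we have $\int_r^T|H\Phi(\cdot,r)|^2\le K$ and $|\Phi(s,r)|^2\le K(1+\tr S+\cE)$.
\end{lemma}

\begin{proof}
By continuity we may take $S>0$. For $w\in\RR^n$, put $y=(\Psi-\Phi)(\cdot,r)w$ and $\eta=H\Phi(\cdot,r)w$. Then $\dot y=Ay+\Sigma H^\top\eta$ and $y_r=0$. Since $d\Sigma^{-1}\le(H^\top H-\Sigma^{-1}A-A^\top\Sigma^{-1})ds$, we get
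\[
d\ip{\Sigma^{-1}y}{y}\le\big(|Hy|^2+2\ip{Hy}{\eta}\big)ds=\big(|H\Psi(s,r)w|^2-|\eta|^2\big)ds .
\]
This proves the first bound. The second follows from the equation for $y$, the Cauchy--Schwarz inequality and \eqref{basic}.
\end{proof}

Let $(p,q,M)$ be the square integrable solution of the linear backward equation
\begin{equation}\label{adjp}
dp=-(A^\top p+Gm)\,ds+q\,d\nu+dM,\qquad p_T=G_1m_T,
\end{equation}
where $M$ is a martingale orthogonal to $\nu$. Put $\widehat G=G+qH+H^\top q^\top$, and solve pathwise
\begin{equation}\label{adjL}
-\dot\Lambda^0=F^\top\Lambda^0+\Lambda^0F+\widehat G,\qquad\Lambda^0_T=G_1 .
\end{equation}
Variation of constants and Lemma \ref{l:phi} give $\sup_s|\Lambda^0_s|\le K(1+\tr S+\cE+\int|q|^2ds)$, which is integrable. Hence the optional projection $\Lambda$ of $\Lambda^0$ has c\`adl\`ag paths. Define
\[
\kappa=R+C^\top\Lambda C .
\]

Consider a second control with the same $(\GG,\nu)$, started from $(\mu',S')$. We mark its data by primes and write $\Delta m=m'-m$, and so on. Put
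\[
\mathcal Q=\int_t^T\ip{G\Delta m}{\Delta m}ds+\ip{G_1\Delta m_T}{\Delta m_T},\qquad
\mathcal L=\int_t^T\ip{\widehat G}{\Delta\Sigma}ds+\ip{G_1}{\Delta\Sigma_T}.
\]
It\^o's formula for $\ip{p}{\Delta m}$ yields
\begin{equation}\label{exp1}
\E[\Delta\mathcal C\mid\cG_t]=2\ip{p_t}{\Delta\mu}+\E\Big[\int2\ip{B^\top p}{\Delta u}ds+\int\ip{R}{\Delta\Theta(ds)}+\mathcal Q+\mathcal L\Bigm|\cG_t\Big].
\end{equation}
Subtracting the two Riccati equations, we obtain
\begin{equation}\label{dS}
\Delta\Sigma_s=\Phi(s,t)\,\Delta S\,\Phi'(s,t)^\top+\int_{[t,s]}\Phi(s,r)C\,\Delta\Theta(dr)\,C^\top\Phi'(s,r)^\top .
\end{equation}
Apart from the forcing term, the drift of $\Delta\Sigma$ also equals $F\Delta\Sigma+\Delta\Sigma F^\top-\Delta\Sigma H^\top H\Delta\Sigma$. So the product rule for $\ip{\Lambda^0}{\Delta\Sigma}$ gives
\begin{equation}\label{exp2}
\mathcal L=\ip{\Lambda^0_t}{\Delta S}+\int\ip{C^\top\Lambda^0C}{\Delta\Theta(ds)}-\int\ip{\Lambda^0}{\Delta\Sigma H^\top H\Delta\Sigma}ds .
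\end{equation}

\begin{lemma}\label{l:der}
Let $v$ be progressive with $|v|(1+|u|)$ bounded. Let $\Gamma^1$ be an adapted symmetric matrix measure whose total variation is bounded by a constant, with $\Gamma+\Gamma^1\ge0$. The right derivative of $\cJ(t,z;u+\epsilon v,\Gamma+\epsilon\Gamma^1)$ at $\epsilon=0$ is
\[
2\,\E\int_t^T\ip{\kappa u+B^\top p}{v}ds+\E\int_{[t,T]}\ip{\kappa}{\Gamma^1(ds)} .
\]
\end{lemma}

\begin{proof}
The total variation of $\Delta\Theta$ is at most $K\epsilon$. By \eqref{dS}, Lemma \ref{l:phi} and Minkowski's inequality,
\[
\sup_s|\Delta\Sigma_s|\le K\epsilon(1+\cE),\qquad\int|\Delta\Sigma H^\top|^2ds\le K\epsilon^2(1+\cE).
\]
Hence $\E\mathcal Q=O(\epsilon^2)$ and $|\mathcal L|/\epsilon\le K(1+\cE+\int|q|^2ds)$. Divide \eqref{exp1} by $\epsilon$ and use dominated convergence, reading the pathwise limit of $\mathcal L/\epsilon$ from \eqref{exp2}. In the limit, $\Lambda^0$ is integrated against an adapted measure of bounded total variation, so it may be replaced by $\Lambda$.
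\end{proof}

\begin{theorem}\label{t:smp}
Let (A1)--(A3) hold, and let $(u,\Gamma)$ solve Problem (E). Then, almost surely,
\begin{equation}\label{smp}
\kappa u+B^\top p=0\ \text{ a.e.},\qquad\kappa_t\ge0\ \text{ for all }t,\qquad\int_{[0,T]}\ip{\kappa}{\Gamma(dt)}=0 .
\end{equation}
In particular, if $\kappa_t>0$ for all $t$, then $\Gamma=0$ and $u=-\kappa^{-1}B^\top p$. Under (A1)--(A2) alone, the first relation holds for every optimal wide-sense control, from any initial state.
\end{theorem}

\begin{proof}
The derivative in Lemma \ref{l:der} is nonnegative. The choices $\pm v$ with $\Gamma^1=0$ give the first relation. Next take $v=0$, and let $\Gamma^1$ be the mass $\one_Eww^\top$ at time $t$, with $E\in\cG_t$. This gives $\kappa_t\ge0$ a.s., and then for all $t$ by right continuity. Finally, $\Gamma^1(dt)=-(1+\tr\Gamma([0,t]))^{-2}\,\Gamma(dt)$ gives the third relation.
\end{proof}

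\section{Optimal controls for Problem (SLQ)}\label{s5}

The matrix $\kappa$ is the marginal price of noise. In this section we show that it is positive in two situations, and then we construct examples in which injecting noise pays.

\subsection{Some estimates}

Throughout this subsection we assume (A4)(i). Then $F=A-h^2\Sigma$, so $\|\Phi(s,r)\|\le e^a$ for $r\le s$, and $\sup_s|\Lambda^0_s|\in L^2$.

\begin{lemma}\label{l:upper}
Fix a control and a time $s$. Let $(y,D)$ be bounded and $\cG_s$-measurable, with $\Sigma_s+D\in\Sy^n_+$. Then
\[
\cJ_s(m_s+y,\Sigma_s+D)\le\cJ_s(z_s)+2\ip{p_s}{y}+\ip{\Lambda_s}{D}+K|y|^2+\widehat K_s|D|^2,
\]
where $\widehat K_s=K\,\E[1+\sup_r|\Lambda^0_r|\mid\cG_s]$. If $\Lambda\ge0$, one may take $\widehat K_s=K$.
\end{lemma}

\begin{proof}
Use \eqref{exp1}--\eqref{exp2} on $(s,T]$ with the control unchanged. Then $|\Delta\Sigma|\le K|D|$, and so $\E[\mathcal Q\mid\cG_s]\le K(|y|^2+|D|^2)$. The last integral in \eqref{exp2} is at most $K|D|^2\sup|\Lambda^0|$ in absolute value. Its conditional expectation is nonnegative if $\Lambda\ge0$.
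\end{proof}

The first part of the next lemma is Blackwell's principle that more information cannot hurt.

\begin{lemma}\label{l:comp}
Let $f$ be one of the functions $V(s,\cdot)$ or $U^k(s,\cdot,v)$.

(a) If $0\le S'\le S$ and $\xi\sim\cN(0,S-S')$, then $\E f(\mu+\xi,S')\le f(\mu,S)$.

(b) If $f$ is convex in $\mu$, then for $|w|=1$ and $\epsilon>0$,
\[
0\le f(\mu,S+\epsilon ww^\top)-f(\mu,S)\le\ell\epsilon,\qquad\text{where }\ell=ge^{6a}.
\]
\end{lemma}

\begin{proof}
Take a control $u$ in the class defining $f$, with state $(m,\Sigma)$ started from $(\mu,S)$. Let $\Sigma'$ be the covariance under the same $u$ started from $S'$. For a constant $c\ge0$, put
\[
\Xi=c\,\Psi(\cdot,s)\Psi(\cdot,s)^\top,\qquad D=\Sigma-\Sigma'+\Xi .
\]
Suppose that $D_s\ge0$ and that $DL^\top=(\Sigma-\Sigma')H^\top$ for a bounded progressive $L$. With $\widetilde F=A-\Sigma'H^\top L$, direct substitution gives
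\[
\dot D=\widetilde FD+D\widetilde F^\top-DL^\top LD .
\]
Apply Lemma \ref{l:gauss} with coefficients $(\widetilde F,0,L)$ and $\xi\sim\cN(0,D_s)$. Under the new measure, $\nu'=\nu-\int Le$ is a Brownian motion, and $m'=m+e$ satisfies
\[
dm'=(Am'+Bu)\,dr+\Sigma'H^\top d\nu',\qquad m'_s=\mu+\xi .
\]
The law of $(u,m,\Sigma,\Sigma')$ is unchanged, and $\E[m'm'^\top+\Sigma']=\E[mm^\top+\Sigma]+\Xi$. The control still belongs to the class defining $f$. Conditioning at time $s$ and minimizing over $u$, we obtain
\begin{equation}\label{cmp}
\E f(\mu+\xi,S')\le f(\mu,S)+c\,ge^{2a}.
\end{equation}

For (a), take $c=0$ and $L=H$. The lower bound in (b) follows from (a) and Jensen's inequality. For the upper bound, let $S'=S+\epsilon ww^\top$ and $c>e^{4a}\epsilon$. By \eqref{dS}, $\|\Sigma'-\Sigma\|\le e^{2a}\epsilon$, while $\Xi\ge ce^{-2a}\II$. So $D$ is uniformly positive, and we may take $L=H(\Sigma-\Sigma')D^{-1}$. Apply Jensen's inequality in \eqref{cmp} and let $c\downarrow e^{4a}\epsilon$.
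\end{proof}

Although the Riccati equation is forced quadratically by the control, the Kalman gain is a globally Lipschitz function of it.

\begin{lemma}\label{l:gain}
Let $\Sigma,\Sigma'$ start from the same $S$ and correspond to $u,u'\in L^2(t,T)$, with $\Gamma=\Gamma'=0$. Then
\[
\int_t^T|\Delta\Sigma H^\top|^2ds\le2e^{2a}\int_t^T|C\Delta u|^2ds .
\]
\end{lemma}

\begin{proof}
By continuity we may take $S>0$. It suffices to prove the bound for the derivative $D$ of $\Sigma$ at an arbitrary point of the segment from $u$ to $u'$. Let $v$ be $C$ times the control at that point, and let $w=C\Delta u$. Then $D_t=0$ and
\[
\dot D=AD+DA^\top+vw^\top+wv^\top-h^2(\Sigma D+D\Sigma).
\]
Let $L$ be the symmetric solution of $L\Sigma+\Sigma L=D$. The squared Bures--Wasserstein length of $D$ is
\[
\beta=\tr(L\Sigma L)=\max_{P=P^\top}\big\{\ip{P}{D}-\tr(P\Sigma P)\big\}.
\]
The maximum is attained at $P=L$. Therefore
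\[
\dot\beta=\ip{L}{\dot D}-\ip{L^2}{\dot\Sigma}
=2\tr(AL\Sigma L)+2\ip{Lv}{w}-|Lv|^2-h^2\big(|D|^2-|L\Sigma|^2\big).
\]
Now $|D|^2=2|L\Sigma|^2+2\tr(L\Sigma L\Sigma)\ge2|L\Sigma|^2$, and $h^2|D|^2=|DH^\top|^2$. Hence
\[
\dot\beta+\tfrac12|DH^\top|^2\le2\|A\|\beta+|w|^2 .
\]
Multiply by $\exp(-2\int_t^s\|A\|)$ and integrate.
\end{proof}

\subsection{Optimal feedback control}

\begin{lemma}\label{l:lower}
Let (A4) hold. Let $u$ be an optimal step control of level $k$ from $(t,z)$, and suppose that $0\le\Lambda\le\ell\II$. Put $\pi=\E(2p_t,\Lambda_t)$. Then, for every $z'$ and every step control $u'$ of level $k$ with the same $(\GG,\nu)$,
\[
\cJ(t,z';u')\ge\cJ(t,z;u)+\ip{\pi}{z'-z}+\frac{\delta'}2\,\E\int_t^T|\Delta u|^2ds-K|\Delta S|^2 .
\]
The constant $K$ does not depend on $t,k,z,z'$.
\end{lemma}

\begin{proof}
We may replace $\Lambda^0$ by $\Lambda$ in the expectation of \eqref{exp2}. To see this, stop the product rule at the first time when the energy of $u$ or $u'$ reaches a given level. Take optional projections, and let the level tend to infinity, using \eqref{basic} and the boundedness of $\Lambda$. Together with \eqref{exp1}, this gives
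\begin{align*}
\Delta\cJ=\ip{\pi}{z'-z}+\E\mathcal Q+\E\int_t^T\Big(&2\ip{\kappa u+B^\top p}{\Delta u}+\ip{\kappa\Delta u}{\Delta u}\\
&-\ip{\Lambda}{\Delta\Sigma H^\top H\Delta\Sigma}\Big)ds .
\end{align*}
The process $\kappa u+B^\top p$ is square integrable. By Lemma \ref{l:der} and truncation, it is orthogonal to all step controls of level $k$. Moreover, $\mathcal Q\ge0$ and $\kappa\ge R$. Finally, change the initial covariance and the control one at a time. By \eqref{dS} and Lemma \ref{l:gain}, for each $\eta>0$,
\[
\int_t^T\ip{\Lambda}{\Delta\Sigma H^\top H\Delta\Sigma}ds\le(1+\eta)\,2ge^{8a}\int_t^T|C\Delta u|^2ds+K_\eta|\Delta S|^2 .
\]
For small $\eta$, the claim follows from (A4)(ii).
\end{proof}

Convexity in $\mu$ yields the bounds on $\Lambda$, and these bounds yield convexity in $\mu$. The time grid turns this circle into an induction.

\begin{proposition}\label{p:reg}
Let (A4) hold. If $S>0$, then $0\le\Lambda\le\ell\II$ along every sampled feedback. The function $V(t,\cdot)$ is convex in $\mu$, and its gradient is Lipschitz on $\RR^n\times\Sy^n_+$, uniformly in $t$. Moreover, $0\le V_S\le\ell\II$ and $|V_\mu|\le K|\mu|$.
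\end{proposition}

\begin{proof}
We work on one Wiener space. The function $V^k_{2^k}$ is convex in $\mu$. Assume the same of $V^k_i$ for all $i>j$. Under a constant control, $m$ is affine in $\mu$ and $\Sigma$ does not depend on $\mu$. So $U^k(s,\cdot,v)$ is convex in $\mu$ for every $s\ge t_j$, and Lemma \ref{l:comp}(b) applies to it.

Run the sampled feedback from $(t_j,z)$ with $S>0$. Then $\Sigma_s>0$, and $\cJ_s(\cdot)\ge U^k(s,\cdot,u_s)$ with equality at $z_s$. Apply Lemma \ref{l:upper} with $y=0$ and $D=\pm\epsilon ww^\top\one_{\{\Sigma_s\ge\epsilon\II\}}$, where $|w|=1$. Letting $\epsilon\downarrow0$, we obtain $0\le\ip{\Lambda_sw}{w}\le\ell$. By right continuity, and since $\Lambda_T=G_1$, we have $0\le\Lambda\le\ell\II$ on $[t_j,T]$.

Lemmas \ref{l:upper} and \ref{l:lower}, used on the remaining grid, now give
\begin{equation}\label{c11}
-K|S'-S|^2\le V^k_j(z')-V^k_j(z)-\ip{\pi}{z'-z}\le K|z'-z|^2 .
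\end{equation}
Taking $S'=S$ shows that $V^k_j$ is convex in $\mu$ for $S>0$, and then for all $S$ by continuity. This completes the induction.

By \eqref{c11}, the functions $V^k(t,\cdot)$ are semiconvex and semiconcave on the open convex set $\{S>0\}$, with a common constant. Their gradients are therefore uniformly Lipschitz (see \cite[Section 3.3]{CS}). They are even in $\mu$, by the symmetry $(u,\nu)\mapsto(-u,-\nu)$. So $V^k_\mu(t,0,S)=0$, and $0\le V^k_S\le\ell\II$ by Lemma \ref{l:comp}(b). All these properties extend to the boundary of the cone and pass to the limit $V$.
\end{proof}

Define
\begin{equation}\label{phi}
\varphi(t,z)=-\frac12\big(R(t)+C(t)^\top V_S(t,z)C(t)\big)^{-1}B(t)^\top V_\mu(t,z).
\end{equation}
On a fixed Wiener space, $V(\cdot,z)$ is an infimum of continuous functions of $t$, so $\varphi$ is measurable. By Proposition \ref{p:reg}, $\varphi$ is locally Lipschitz in $z$, uniformly in $t$, and $|\varphi(t,z)|\le K|\mu|$. We can now state our main positive result.

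\begin{theorem}\label{t:feed}
Let (A1), (A2) and (A4) hold. For every $x\in\RR^n$ and every Brownian motion $(W,\widetilde W)$, Problem (SLQ) has exactly one optimal control, up to $dt\times d\PP$-null sets. This control is strong and is given by
\[
u^*_t=\varphi(t,m_t,\Sigma_t),
\]
where $(m,\Sigma)$ solves \eqref{fil} from $(x,0)$ with $\Gamma=0$ and $d\nu=dY-Hm\,dt$. It is also optimal among wide-sense controls.
\end{theorem}

\begin{proof}
{\em Step 1: every optimal wide-sense control satisfies $u_t=\varphi(t,z_t)$.} By Proposition \ref{p:value}(a), Lemma \ref{l:upper} holds with $V(t,\cdot)$ in place of $\cJ_t$. Varying $y$ gives $2p_t=V_\mu(t,z_t)$.

Put $P=\Lambda_t-V_S(t,z_t)$. Taking for $D$ small positive multiples of $ww^\top$ and of $-\Sigma_t/(1+|\Sigma_t|)$, we get $P\ge0$ and $\ip{P}{\Sigma_t}\le0$. Thus $P\Sigma_t=0$.

At almost every $t$, the path $\Sigma$ is differentiable and satisfies its equation. If $\Sigma_tw=0$ at such a time, then $\ip{\Sigma w}{w}$ has a minimum there, and its derivative $\ip{Cu_t}{w}^2$ vanishes. So $Cu_t$ lies in the range of $\Sigma_t$, and $PCu_t=0$. The first relation in \eqref{smp} now reads $u_t=\varphi(t,z_t)$.

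{\em Step 2: the feedback is optimal.} Extend $\varphi$ to all symmetric $S$ by projecting onto $\Sy^n_+$. With $u=\varphi(t,z_t)$, equation \eqref{fil} has locally Lipschitz coefficients, and the drift of $|m|^2+\tr\Sigma$ is at most $K(|m|^2+\tr\Sigma)$. So it has a unique global solution, and $u$ is square integrable.

Suppose that $S>0$, and let $u^k$ be the sampled feedbacks from $(0,z)$ on one Wiener space. For $l>k$, Lemma \ref{l:lower} applied at $u^l$ gives
\[
\frac{\delta'}2\,\E\int_0^T|u^k-u^l|^2dt\le V^k(0,z)-V^l(0,z).
\]
Hence $u^k$ converges in $L^2$. By Lemma \ref{l:cont}, applied along a rapidly convergent subsequence, the limit is optimal. By Step 1 it is the feedback control.

As $\epsilon\downarrow0$, the closed-loop solutions from $(x,\epsilon\II)$ converge uniformly in probability to the solution from $(x,0)$. By Fatou's lemma and the continuity of $V$, the feedback is optimal from $(x,0)$.

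{\em Step 3: the feedback is a strong control.} Realize it in \eqref{sys} by Proposition \ref{p:sep}(b). Since $d\nu=H(X-m)dt+d\widetilde W$, the triple $(X,m,\Sigma)$ is a global solution of an equation driven by $(W,\widetilde W)$ with locally Lipschitz coefficients. By the Yamada--Watanabe theorem, this equation has a unique strong solution for every such Brownian motion.

Since also $d\nu=dY-Hm\,dt$, the pair $(m,\Sigma)$ solves a locally Lipschitz equation driven by the continuous semimartingale $Y$. It is therefore $\FF^Y$-adapted. Thus $u^*$ is strong, and $J(u^*)=V(0,x,0)=\inf J$.

Any other optimal admissible control is an optimal wide-sense control by Proposition \ref{p:sep}(a). By Step 1 it leads to the same equation for $(X,m,\Sigma)$, so it equals $u^*$.
\end{proof}

\subsection{Scalar systems with noise of arbitrary size}

Without (A4)(ii), the function $V$ need not be convex in $\mu$. In dimension one we can still show that $\kappa$ never vanishes.

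\begin{theorem}\label{t:scalar}
Let $n=d=1$ and let (A1)--(A2) hold. Suppose that $\inf_t|B(t)|>0$ and that $C,R$ are H\"older continuous of order $\frac12$. Then every solution of Problem (E) has $\kappa_t>0$ for all $t$ and $\Gamma=0$, almost surely. Consequently, for every $x$, the infimum in Problem (SLQ) is attained by a wide-sense control, and this control satisfies $u=-Bp/(R+C^2\Lambda)$.
\end{theorem}

\begin{proof}
A solution $(u,\Gamma)$ exists by Theorem \ref{t:exist}. Fix one.

{\em Step 1: $V(t,0,S)\le V(t,\mu,S)\le V(t,0,S)+K\mu^2$.} The function $V$ is even in $\mu$. For a fixed control, the average of the costs from $\pm\mu$ exceeds the cost from $0$ by at most $K\mu^2$. This gives the upper bound.

For the lower bound, take a wide-sense control from $\mu>0$, with mean $m$. From $0$, the same control gives $m'_s=m_s-\Psi(s,t)\mu$. Until the first time that $m'=-m$, we have $|m'|\le m$. After that time, reverse the signs of the control and of $d\nu$. This leaves $\Sigma$ unchanged and keeps $m'=-m$. So the new cost is no larger.

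{\em Step 2: a.s., for all $t$, $m_t=0$ implies $p_t=0$ and $\Lambda_t\ge0$.} This is clear at $T$. By Lemma \ref{l:comp}(a) and Step 1, for $y\in\RR$ and $\epsilon\ge0$,
\[
V(t,\mu+y,S+\epsilon)\ge V(t,0,S)\ge V(t,\mu,S)-K\mu^2 .
\]
Lemma \ref{l:upper} and Proposition \ref{p:value}(a) then give
\[
-Km_t^2\le2p_ty+\Lambda_t\epsilon+Ky^2+\widehat K_t\epsilon^2 .
\]
This holds a.s.\ for rational $t,y,\epsilon$. All the processes in it have right-continuous versions, so it holds for all $t<T$, $y$ and $\epsilon\ge0$ simultaneously. The claim follows.

Let $\tau$ be the first zero of $\kappa$, with $\tau=T$ if there is none, and put $E=\{\tau<T\}$. Then $\kappa_\tau=0$ on $E$. Since $\kappa_T\ge\delta$, it remains to show that $\PP(E)=0$.

{\em Step 3: $p_\tau=0$ on $E$.} By \eqref{adjL},
\[
\|\dot\Lambda^0\|_{L^2(0,T)}\le K\big(1+\|\Sigma H\|_{L^2(0,T)}\big)\sup_t|\Lambda^0_t|+K\big(1+\|q\|_{L^2(0,T)}\big),
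\]
and the right side is integrable. Hence $\kappa^0=R+C^2\Lambda^0$ is $\frac12$-H\"older, with an integrable H\"older constant. Its optional projection is $\kappa$. For $s>0$, put $E_s=\{\tau+s<T\}\in\cG_\tau$. Then
\[
\E[\one_{E_s}\kappa_{\tau+s}]=\E[\one_{E_s}(\kappa^0_{\tau+s}-\kappa^0_\tau)]\le K\sqrt s .
\]
By \eqref{smp}, $|p|\le K\kappa|u|$ a.e. H\"older's inequality gives, for almost every $s$,
\[
\big(\E[\one_{E_s}|p_{\tau+s}|^{2/3}]\big)^3\le K\big(\E[\one_{E_s}\kappa_{\tau+s}]\big)^2\,\E[\one_{E_s}u_{\tau+s}^2]\le Ks\,\E[\one_{E_s}u_{\tau+s}^2].
\]
The last expectation is integrable in $s$, whereas $1/s$ is not. So the right side tends to zero along a sequence $s\downarrow0$. Fatou's lemma and the right continuity of $p$ prove the claim.

{\em Step 4: $\Lambda_\tau\ge0$ on $E$.} Let $\sigma=\inf\{t\ge\tau:m_t=0\}\wedge T$ and $\eta=\one_E\operatorname{sgn}m_\tau$. By \eqref{adjp} and Step 3,
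\[
\eta\int_\tau^\sigma\Psi(t,0)(q\,d\nu+dM)=\eta\,\Psi(\sigma,0)p_\sigma+\eta\int_\tau^\sigma\Psi(t,0)Gm\,dt .
\]
The left side has mean zero. The right side is nonnegative, because $\eta m\ge0$ on $[\tau,\sigma]$, and either $p_\sigma=0$ by Step 2 or $p_\sigma=G_1m_T$. Thus both sides vanish. By the It\^o isometry, $q=0$ a.e.\ on $[\tau,\sigma]$ when $\eta\ne0$. On the rest of $E$ we have $\sigma=\tau$. Therefore, on $E$,
\[
\Lambda_\tau=\E\Big[\Phi(\sigma,\tau)^2\Lambda_\sigma+\int_\tau^\sigma\Phi(t,\tau)^2G\,dt\Bigm|\cG_\tau\Big]\ge0,
\]
since $\Lambda_\sigma\ge0$ by Step 2 or by $\Lambda_T=G_1$.

It follows that $\kappa_\tau\ge\delta$ on $E$, so $\PP(E)=0$. Theorem \ref{t:smp} completes the proof.
\end{proof}

\subsection{Problems without an optimal control}

In the following examples, any appreciable action creates uncertainty that a later measurement removes only in part. Acting thus carries an almost fixed charge, and the value is not convex in the mean. A controller who is undecided about acting gains from a random displacement that can be observed before the decision. The cheapest time to create this displacement is the single instant $t=0$.

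Choose $0\le\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and put $\psi_j=\psi(\cdot-j)$. Let $\chi:[0,5]\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,5]$. For $\alpha\in(0,1]$, $b\in[0,1]$ and $N\ge1$, take $n=d=1$ and
\begin{equation}\label{data}
\begin{gathered}
T=5,\qquad x=\sqrt2,\qquad A=G=0,\qquad G_1=1+N,\qquad R=1+t^\alpha,\\
C=\chi+\psi_2,\qquad H=N\psi_1+\sqrt N\,\psi_3,\\
B=b+\psi_2\sqrt{R+\psi_2^2}+\psi_4\sqrt{NR/(1+N)}.
\end{gathered}
\end{equation}
Write $U_b(\mu,S)=V(1,\mu,S)$ for these data.

\begin{lemma}\label{l:gap}
The function $U_b(\mu,S)$ is Lipschitz in $(b,\mu,S)$ on bounded sets. If $N$ is large and $S_*=1/64$, then
\begin{equation}\label{gap}
S_*+U_0(x,S_*)<U_0(x,0).
\end{equation}
\end{lemma}

\begin{proof}
Comparison with $u=0$ shows that only controls with $\E\int u^2dt\le G_1(\mu^2+S)$ matter. Fix such a control and vary $(b,\mu,S)$ in a bounded set. By \eqref{dS}, $|\Delta\Sigma|\le|\Delta S|$. Hence $m_T$ is bounded in $L^2$, and $\|\Delta m_T\|_{L^2}\le K(|\Delta b|+|\Delta\mu|+|\Delta S|)$. This proves the first assertion.

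Now let $b=0$. We compute backwards, using Proposition \ref{p:value}(a). On each unit interval, either $H=0$ and the minimization is pathwise, or $B=C=0$ and the best control is zero.

Since $\int_4^5B^2/R\,dt=N/(1+N)$, we have $V(4,\mu,S)=\mu^2+(1+N)S$. On $[3,4]$ the variance falls from $S$ to $S/(1+NS)$, and the difference becomes the variance of $m$. Thus
\[
V(3,\mu,S)=\mu^2+S+f(S),\qquad f(S)=\frac{NS}{1+NS}.
\]
With $y=\int_2^3Bu\,dt$, it follows that
\[
V(2,\mu,S)=\inf_u\Big\{(\mu+y)^2+S+\int_2^3(R+C^2)u^2dt+f\Big(S+\int_2^3C^2u^2dt\Big)\Big\}.
\]
By the Cauchy--Schwarz inequality, $y^2\le\int_2^3(R+C^2)u^2dt$, and equality can be achieved for every $y$. Likewise $y^2\le5\int_2^3C^2u^2dt$, because $R\le4$ on $[2,3]$. Put $w(\mu)=\min\{\mu^2,1+\mu^2/2\}$. Then
\[
V(2,\mu,S)\le w(\mu)+S+f(S),\qquad
V(2,\mu,0)\ge\min_y\big\{(\mu+y)^2+y^2+f(y^2/5)\big\}.
\]
The last minimum increases to $w(\mu)$ as $N\to\infty$. Since $U_0(x,0)=V(2,x,0)$, we get $\liminf_NU_0(x,0)\ge w(\sqrt2)=2$.

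On $[1,2]$ the variance falls from $S_*$ to some $S'\le N^{-2}$, and $f(S')\le1/N$. Hence $\limsup_NU_0(x,S_*)\le\E w(\sqrt2+Z/8)$, where $Z$ is standard normal. Since $w(\sqrt2+r)\le2+r^2+\sqrt2\,r-\sqrt2\max\{-r,0\}$, we conclude that
\[
\limsup_{N\to\infty}\big(S_*+U_0(x,S_*)\big)\le2+\frac1{32}-\frac1{8\sqrt\pi}<2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{t:non}
Consider the data \eqref{data}, which satisfy (A1)--(A3), with $N$ so large that \eqref{gap} holds.

(a) Let $\alpha=1$ and $b=0$, so that all coefficients are smooth. Then no admissible or wide-sense control is optimal. For all sufficiently large $K_c$, the same is true of the problem constrained by $\int_0^T|u|^2dt\le K_c^2$.

(b) Let $0<\alpha<\frac12$, and let $b>0$ be sufficiently small. Then $B\ge b$, the weight $R$ is $\alpha$-H\"older, and the other coefficients are smooth, but no admissible or wide-sense control is optimal.
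\end{theorem}

\begin{proof}
By Propositions \ref{p:sep} and \ref{p:value}, it suffices to consider wide-sense controls. For $v\in L^2(0,1)$ and $r\ge0$, put
\[
j(v,r)=r+\int_0^1Rv^2dt+U_b\Big(x+b\int_0^1v\,dt,\ r+\int_0^1\chi^2v^2dt\Big),
\]
and write $V_*=V(0,x,0)$. Since $H=0$ on $[0,1]$, we have $V_*\le j(v,0)$. Replacing $v$ on $[0,1/k]$ by $\sqrt{kr}$ and letting $k\to\infty$, we get
\begin{equation}\label{spike}
V_*\le j(v,r)\qquad\text{for all }v,r .
\end{equation}
Every wide-sense control $u$ costs at least $\E j(u|_{[0,1]},0)$. So if an optimal one exists, then $j(v,0)=V_*$ for some deterministic $v$.

This $v$ satisfies $\int v^2dt\le V_*\le2G_1$. Hence all arguments of $U_b$ below lie in a bounded set independent of $b$. Let $L$ be a Lipschitz constant on that set, and let $E=\{t\in[0,1]:t^\alpha|v(t)|>Lb\}$. By \eqref{spike},
\[
0\le j\Big(v\one_{E^c},\int_E\chi^2v^2dt\Big)-j(v,0)\le\int_E|v|\,\big(Lb-t^\alpha|v|\big)dt .
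\]
Thus $E$ is null, that is, $|v(t)|\le Lb\,t^{-\alpha}$ a.e. In case (a) this means $v=0$. In case (b) it gives $\|v\|_{L^2}\le Kb$, because $\alpha<\frac12$. In both cases,
\[
U_0(x,0)-Kb\le j(v,0)=V_*\le j(0,S_*)\le S_*+U_0(x,S_*)+Kb,
\]
with $K$ independent of $b$. This contradicts \eqref{gap} when $b$ is zero or small.

It remains to treat the constrained problem in (a). Switching controls off when their energy reaches $K_c^2$ and using Lemma \ref{l:cont}, we see that the constrained infimum tends to $V_*$ as $K_c\to\infty$. By \eqref{gap} and \eqref{spike}, it is below $U_0(x,0)$ for large $K_c$. So a minimizer $u$ cannot vanish $dt\times d\PP$-a.e.\ on $[0,1]$.

The restriction of $\nu$ to $[0,1]$ does not enter \eqref{fil}. We may therefore replace it by an independent Brownian motion, keep the later increments of $\nu$, and include $\cG_1$ in the initial $\sigma$-field. Put $r=\int_0^1\chi^2u^2dt$, and replace $u$ on $[0,1]$ by $\sqrt{kr}\,\one_{[0,1/k]}$. For large $k$ this is a wide-sense control with the same state at time $1$ and no greater energy. The cost changes by
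\[
\E\Big[r\Big(1+\frac1{2k}\Big)-\int_0^1(1+t)u^2dt\Big]\le\frac{K_c^2}{2k}-\E\int_0^1t\,u^2dt,
\]
which is negative for large $k$. So $u$ is not a minimizer.
\end{proof}

\begin{remark}\rm
The constrained problem in (a) is Problem (O) of \cite{SWXX}, so (a) is a counterexample to Theorem 4.2 there. The proof of that theorem extracts a subsequence converging in distribution on $[0,T]\times\Omega$. This does not prevent $|u|^2dt$ from concentrating at one instant. The measure $\Gamma$ records what is lost in such a limit.
\end{remark}

\begin{remark}\rm
By (b), the exponent $\frac12$ in Theorem \ref{t:scalar} cannot be lowered. By (a), the hypothesis on $B$ cannot be dropped. Nor does the theorem extend to $n=2$: append to example (a) a coordinate $dX^{(2)}=u\,dt$ that is neither observed nor penalized. Then $|B|\ge1$ and the data are smooth, but the optimization problem is unchanged.
\end{remark}

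\section{Conclusion}\label{s6}

We have studied when the near optimal controls of \cite{SWXX} can be replaced by optimal ones. Under the assumptions of that paper alone they cannot. For continuous $C$ and $R$, the infimum is always attained once randomization and the injection of noise are allowed, and the minimizers satisfy \eqref{smp}. Under (A4) neither device is needed, and the unique optimal control is the feedback \eqref{phi}. For scalar systems with $|B|$ bounded below, the H\"older exponent $\frac12$ is the exact threshold for wide-sense existence. We have not shown that the control of Theorem \ref{t:scalar} can be chosen adapted to the observations alone, and we do not claim that the constant in (A4) is best possible. State-dependent diffusion is outside the scope of the method, since the filter is then no longer Gaussian.

\end{document}
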